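# Nonconvex Meta-optimization Against True Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-optimization seeks to match the best optimizer in a class by learning from repeated training runs. For nonconvex objectives, existing guarantees concern stationarity and surrogate benchmarks. We compete with the loss that the best optimizer would actually have reached, for minibatch training on smooth nonconvex objectives with nondegenerate gradient noise. The benchmark consists of linear filters of the last $H$ gradients, run for $T$ steps with step size $O(T^{-1/2})$. For $H=o(T^{1/3})$, the average regret vanishes after roughly $H\sqrt T$ episodes.

The proof shows that the outcome of a whole run depends asymptotically on two numbers: the step size and the mean delay of the filter. For $H=o(T^{1/4})$ it depends on the step size alone, and the exponent $1/4$ is sharp. We assume neither convexity nor stability of the training dynamics.

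## 1. Introduction

The purpose of tuning an optimizer is to reach a lower loss. On a nonconvex objective, two optimizers can enter different basins, and a bound on gradient norms does not say which of them did better.

Chen & Hazan (2023) formulate tuning as regret minimization over episodes and treat convex problems by online control. Anonymous (n.d.) carry this framework to nonconvex training through proximal subproblems and obtain a stationarity bound. They raise the question of what should replace convergence to the best method in hindsight once convexity is lost. Their implementation learns a scalar filter of the last $H$ gradients.

The most direct answer would be regret against the best filter's own training run. This faces two obstacles. A search over $H$ coefficients takes exponentially many trials. Moreover, nearby trajectories can separate by a factor $e^{\eta\beta T}$, where $\eta$ is the step size and $\beta$ the smoothness. At the standard choice $\eta\asymp T^{-1/2}$, this factor is exponential in $\sqrt T$.

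We show that gradient noise removes both obstacles. A small feedback control keeps one optimizer close to the path of another throughout training, and the noise makes that control statistically undetectable. This gives three results:

- Filters with the same step size and mean delay reach nearly the same expected loss after $\Theta(\eta^{-2})$ steps of ordinary minibatch training.
- A bandit algorithm over these two parameters competes with the true run of the best filter, in training or validation loss.
- Memory $o(T^{1/4})$ cannot improve on tuned SGD asymptotically, while memory $\Theta(T^{1/4})$ can improve on it by a constant.

### 1.1. Related work

**Learning optimizers.** The benchmark of Chen & Hazan (2023) is driven by disturbances recorded along the learner's trajectory, as those authors note. Anonymous (n.d.) inherit this benchmark and assume sequential stability. Khodak et al. (2019) compete with regret upper bounds. Hu & Simchi-Levi (2026) and Zhang et al. (2026) learn preconditioners from feedback along the learner's own path. Gupta & Roughgarden (2017) compare true runs, for one step-size parameter and under a contraction condition.

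**Momentum and SGD.** Momentum is known to behave like SGD with a rescaled step on strongly convex problems (Yuan et al., 2016). Modified equations describe it over $O(1/\eta)$ steps (Li et al., 2019; Kovachki & Stuart, 2021), and Cattaneo & Shigida (2025) derive the first-order effect of general memory on that time scale. The closest work is Wang et al. (2024). They prove equivalence over $O(1/\eta)$ steps in general, and over $O(1/\eta^2)$ steps near an attracting manifold of minimizers. Our results cover the longer horizon globally, including saddle crossings and the choice of basin. In exchange, we need nondegenerate noise.

**Techniques.** Coupling by a feedback control and a change of measure is an established method (Hairer et al., 2011; Kulik & Scheutzow, 2020). Mou et al. (2022) and Altschuler & Chewi (2024) give related bounds for Langevin discretizations. Our multiscale estimate follows the idea of stochastic sewing (Lê, 2020; Butkovsky et al., 2021). We also use virtual iterates (Mania et al., 2017), discrete versions of the formulas of Bismut (1984) and Wang (2014), Lindeberg replacement, and discretized bandits (Kleinberg, 2004).

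## 2. Preliminaries

**Meta-optimization.** There are $N$ episodes, fixed in advance and otherwise arbitrary. Episode $i$ has a starting point in $\mathbb R^d$, an objective $f_i=\frac1n\sum_j f_{i,j}$, and an evaluation loss $\ell_i:\mathbb R^d\to[0,1]$. For example, $\ell_i$ may be the normalized training loss or a validation loss. Stochastic gradients are given by i.i.d. random vector fields $G_t$ with mean $\nabla f_i$.

**Definition 1.** Fix $A\ge1$. A *filter of memory $H$* is a vector $w\in\mathbb R^H$ with $\sum_h w_h=1$ and $\sum_h|w_h|\le A$. Its *delay* is $\tau(w)=\sum_h hw_h$. The optimizer $(\eta,w)$ runs

$$x_{t+1}=x_t-\eta\sum_{h=0}^{H-1}w_hg_{t-h},\qquad g_t=G_t(x_t),$$

with $g_t=0$ for $t<0$. Its cost is $J_i(\eta,w)=\mathbb E\,\ell_i(x_T)$.

This is the update of Anonymous (n.d., Algorithm 6) with frozen coefficients $\eta w_h$. SGD is the case $w_0=1$. Every optimizer evaluates gradients at its own iterates.

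Fix $c>0$ and let $\bar\eta=c/\sqrt T$. The learner makes one run of $T$ steps per episode and observes its final evaluation loss. Its regret is

$$\mathrm{Reg}=\mathbb E\sum_{i=1}^N\ell_i(x_{i,T})-\inf_{0<\eta\le\bar\eta,\;w}\ \sum_{i=1}^NJ_i(\eta,w).$$

**Objectives and noise.** We use the basic assumption of Anonymous (n.d.), together with one of two noise models. All bounds are uniform over episodes.

**Assumption 1.** Each $f_{i,j}$ is $\beta$-smooth and takes values in $[0,M]$.

**Assumption 2 (ordinary minibatches).** $G_t$ is the gradient of an i.i.d. minibatch, and its covariance is at least $\lambda I$ everywhere, with $\lambda>0$. The $f_{i,j}$ have bounded continuous derivatives through order five, and the $\ell_i$ through order four.

**Assumption 3 (a Gaussian component).** $G_t=\Phi_t+\varsigma\zeta_t$, where $\varsigma>0$ and $\zeta_t\sim\mathcal N(0,I)$ is independent of $\Phi_t$. The field $\Phi_t$ is $\beta$-Lipschitz and has norm at most $\sqrt{2\beta M}$. The $\ell_i$ are Lipschitz.

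Under Assumption 1, a minibatch gradient is a valid choice of $\Phi_t$. We write $\sigma^2$ for a uniform bound on $\mathbb E\|G_t(x)-\nabla f_i(x)\|^2$.

Constants $C_A,c_A$ depend only on $A$. Constants $C$ and $O(\cdot)$ may also depend on $c$, $d$ and the assumed bounds, but not on $N,T,H,\eta$. The notation $\tilde O$ additionally hides logarithms.

## 3. Algorithm and guarantees

For an integer $\tau$, let $w^\tau$ put weight $1-\tau/H$ at lag $0$ and weight $\tau/H$ at lag $H$. This filter has delay $\tau$.

> **Algorithm 1: Meta-optimization over step size and delay**
>
> **Require:** $N,T,H,A,\bar\eta$.
> 1. Set $\delta=(H/(NT))^{1/3}$.
> 2. List the step sizes $\bar\eta(1+\delta)^{-j}$, $j\ge0$, ending at the first one below $1/(NT)$.
> 3. Initialize Exp3 with one arm $(\eta,w^\tau)$ for each listed $\eta$ and each integer $|\tau|\le AH$.
> 4. **For** $i=1,\dots,N$: draw an arm, run it for $T$ steps, and give $\ell_i(x_{i,T})$ to Exp3.

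**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\frac{\mathrm{Reg}}N\le\tilde O\!\left(\Big(\frac{H\sqrt T}{N}\Big)^{1/3}\right)+O\!\left(\frac{H^{1/2}}{T^{1/4}}+\frac{H^{3/2}}{T^{1/2}}\right).$$

*Under Assumptions 1 and 3, the same holds with the second term replaced by $\tilde O(HT^{-1/4})$.*

The first term is the cost of learning. The second is an approximation error, which vanishes as $T$ grows if $H=o(T^{1/3})$ but does not decrease with $N$. It comes from the following theorem, in which we omit the episode index.

**Theorem 3.** *Under Assumptions 1 and 2, if $T\eta^2\le c^2$, then any two filters of memory $H$ satisfy*

$$|J(\eta,w)-J(\eta,w')|\le C\left(|\tau(w)-\tau(w')|\sqrt\eta+\sqrt{\eta H}+\eta H^{3/2}\right).$$

*In particular, every such filter has cost within $O(H\sqrt\eta)$ of SGD with the same step size.*

This also bears on the practice in Anonymous (n.d.) of tuning a filter on a fixed batch and then deploying it with minibatches. In our regime, only its step size and delay affect the deployed loss, up to the stated error.

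With a Gaussian component, no higher derivatives are needed. We can then compare entire paths, over almost $\eta^{-3}$ steps.

**Theorem 4.** *Under Assumptions 1 and 3, let $x$ be the run of $(\eta,w)$ with $\eta\beta H\le c_A$, and put*

$$\varepsilon=C_A\frac{\eta\beta H}{\varsigma}\left(\sqrt{\frac M\eta}+\frac{\sigma^2}{\varsigma}\sqrt{1+\eta\beta T}\,\log\frac1{\eta\beta}\right).$$

*There is a process $(y_t)_{t\le T}$ on the same probability space whose law is within total variation distance $\varepsilon$ of the SGD path with step size $\eta$, and*

$$\mathbb E\max_{t\le T}\|x_t-y_t\|^2\le(\varsigma\varepsilon/\beta)^2.$$

**Corollary 5.** *Under Assumptions 1 and 3, heavy-ball momentum, given by $w_h=(1-\mu)\mu^h$ for all $h\ge0$, has cost within $\tilde O\big((\sqrt\eta+\sqrt{T\eta^3})/(1-\mu)\big)$ of SGD with the same $\eta$.*

The equivalence with SGD ends at memory of order $T^{1/4}$, so Algorithm 1 needs its second parameter.

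**Theorem 6.** *There are a fixed objective and evaluation loss on $\mathbb R^2$ satisfying Assumptions 1 and 2, and a constant $K$, with the following property. For every large $T$, let $\bar\eta=T^{-1/2}$, $H=\lceil KT^{1/4}\rceil$ and $w_h=1/H$. From some starting point, $J(\bar\eta,w)\le0.1$, while SGD has cost at least $0.9$ for every step size in $(0,\bar\eta]$. With exact gradients, the same separation holds for a constant $H$.*

The last statement shows that Theorem 3 fails without noise.

## 4. Conclusion

Nonconvex meta-optimization admits a guarantee against true training runs, with polynomially many episodes and one run per episode. At the standard stochastic step size, noise reduces the search over linear filters to a search over step size and delay. The results are asymptotic, and their constants depend on the dimension and the smallest noise variance. They do not cover constant step sizes or adaptive methods such as Adam.

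## References

Altschuler, J. and Chewi, S. Shifted composition III: Local error framework for KL divergence. Preprint, 2024.

Anonymous. Meta-optimization for deep learning via nonstochastic control. Manuscript, n.d.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Bismut, J.-M. *Large Deviations and the Malliavin Calculus*. Birkhäuser, 1984.

Butkovsky, O., Dareiotis, K., and Gerencsér, M. Approximation of SDEs: A stochastic sewing approach. *Probab. Theory Relat. Fields*, 2021.

Cattaneo, M. and Shigida, B. How memory in optimization algorithms implicitly modifies the loss. Preprint, 2025.

Chen, X. and Hazan, E. Online control for meta-optimization. *NeurIPS*, 2023. Full version: arXiv:2301.07902.

Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.

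Hairer, M., Mattingly, J., and Scheutzow, M. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Relat. Fields*, 2011.

Hu, H. and Simchi-Levi, D. Optimizing the preconditioner: A black-box online-to-nonconvex conversion with static regret minimization oracles. arXiv:2607.17607, 2026.

Khodak, M., Balcan, M.-F., and Talwalkar, A. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

Kovachki, N. and Stuart, A. Continuous time analysis of momentum methods. *JMLR*, 2021.

Kulik, A. and Scheutzow, M. Well-posedness, stability and sensitivities for stochastic delay equations: A generalized coupling approach. *Ann. Probab.*, 2020.

Lê, K. A stochastic sewing lemma and applications. *Electron. J. Probab.*, 2020.

Li, Q., Tai, C., and E, W. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.

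Mania, H., et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

Mou, W., Flammarion, N., Wainwright, M., and Bartlett, P. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. *Bernoulli*, 2022.

Wang, F.-Y. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*, 2014.

Wang, R., Malladi, S., Wang, T., Lyu, K., and Li, Z. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

Yuan, K., Ying, B., and Sayed, A. On the influence of momentum acceleration on online learning. *JMLR*, 2016.

Zhang, W., Gao, W., Ye, Y., and Udell, M. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

## A. Additional preliminaries

Fix an episode. Let $\mathcal F_t$ contain the oracle randomness before step $t$, and write $\xi_t(x)=G_t(x)-\nabla f(x)$. For a random sequence $X$, set

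$$\|X\|_\star^2=\sum_{t=0}^T\mathbb E\|X_t\|^2,\qquad\text{and let}\qquad B=\|\nabla f(x)\|_\star.$$

**Virtual iterates.** Define $z_t=x_0-\eta\sum_{s<t}g_s$ for all integers $t$, and $(w*z)_t=\sum_hw_hz_{t-h}$. Then

$$x_t=(w*z)_t=z_{t-H}-\eta\sum_{k=1}^H\alpha_kg_{t-k},\qquad\alpha_k=\sum_{h<k}w_h.\tag{1}$$

The last expression gives $z_t$ when all $\alpha_k$ are replaced by $1$. Splitting each $g_t$ into its conditional mean and a martingale difference shows that, for deterministic $|\gamma_k|\le C_A$,

$$\Big\|\sum_{k=1}^m\gamma_kg_{\cdot-k}\Big\|_\star\le C_A(mB+\sigma\sqrt{mT}).\tag{2}$$

In particular, $\|x-z\|_\star\le C_A\eta(HB+\sigma\sqrt{HT})$.

Apply the descent inequality to $f(z_{t+1})$, and use $2\langle\nabla f(z_t),\nabla f(x_t)\rangle\ge\|\nabla f(x_t)\|^2-\beta^2\|x_t-z_t\|^2$. Summing over $t$ gives

$$\eta(1-\eta\beta)B^2\le2M+\beta\eta^2\sigma^2(T+1)+\eta\beta^2\|x-z\|_\star^2.$$

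For $\eta\beta H\le c_A$, substitute (2) and absorb the multiple of $B^2$ to obtain

$$B\le C_A\big(\sqrt{M/\eta}+\sigma\sqrt{\eta\beta T}\big).\tag{3}$$

**Averaging.** For $\kappa\in(0,1]$, define $(\mathsf KX)_t=\kappa\sum_{s=0}^{t-1}(1-\kappa)^{t-1-s}X_s$. We use three bounds:

$$\|\mathsf KX\|_\star\le\begin{cases}\|X\|_\star&\text{always},\\ \sqrt{m\kappa}\,\|X\|_\star&\text{if }\mathbb E\langle X_s,X_t\rangle=0\text{ whenever }|s-t|\ge m,\\ 2\kappa\|Y\|_\star+\sqrt\kappa\,\|Y_{-1}\|&\text{if }X_t=Y_t-Y_{t-1}\text{ with }Y_{-1}\text{ deterministic}.\end{cases}\tag{4}$$

The first is Young's inequality. For the second, split the sum into residue classes modulo $m$ and use $\sum_j\kappa^2(1-\kappa)^{2j}\le\kappa$. The third follows from the identity $(\mathsf KX)_t=\kappa(Y-\mathsf KY)_{t-1}-\kappa(1-\kappa)^{t-1}Y_{-1}$ for $t\ge1$.

**Shifting the noise.** Under Assumption 3, let $u_t$ be a function of $\Phi_0,\dots,\Phi_t$ and $\zeta_0,\dots,\zeta_{t-1}$. Replacing each $\zeta_t$ by $\zeta_t+u_t/\varsigma$ changes the joint law of the inputs by

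$$\mathrm{TV}\le\|u\|_\star/(2\varsigma).\tag{5}$$

Indeed, given the fields, the shifted past determines the original past. The next shifted input therefore has conditional law $\mathcal N(u_t/\varsigma,I)$. The chain rule bounds the relative entropy by $\|u\|_\star^2/(2\varsigma^2)$, and Pinsker's inequality gives (5).

**Lemma 7 (tracking).** *Under Assumption 3, let $z$ be the virtual path of $(\eta,w)$, where $w$ may have infinite memory. Let $(\eta',w')$ be an optimizer with $\kappa=\eta'\beta\le1$, and put*

$$e_t=\frac\eta{\eta'}g_t-G_t((w'*z)_t),\qquad\mathcal E=\|\mathsf Ke\|_\star.$$

*There is a process $z'$ whose law is within $A\mathcal E/\varsigma$ in total variation of the virtual path of $(\eta',w')$, and $\mathbb E\max_{t\le T}\|z'_t-z_t\|^2\le\mathcal E^2/\beta^2$. Consequently,*

$$|J(\eta',w')-\mathbb E\,\ell((w'*z)_T)|\le C\mathcal E.\tag{6}$$

*Proof.* Set $D=\mathsf Ke/\beta$, with $D_t=0$ for $t\le0$, and let $z'=z+D$. Since $D_{t+1}=(1-\kappa)D_t+\eta'e_t$,

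$$z'_{t+1}-z'_t=-\eta'\big[G_t((w'*z')_t)+u_t\big],$$

where $u_t=\Phi_t((w'*z)_t)-\Phi_t((w'*z')_t)+\beta D_t$. The control $u_t$ does not depend on $\zeta_t$, and $\|u\|_\star\le(A+1)\mathcal E$. Now (5) gives the total variation bound. The distance bound follows from $\mathbb E\max_t\|D_t\|^2\le\|D\|_\star^2$. Together they give (6), because $\ell$ is bounded and Lipschitz. ∎

## B. Proofs for Section 3

Lemmas 8–10 are stated and proved in Appendix C. Since costs lie in $[0,1]$, Theorems 2 and 3 are trivial unless $\bar\eta H$ and $\eta H$, respectively, are below a small constant. We assume that they are.

*Proof of Theorem 2.* Exp3 with $Q$ arms and losses in $[0,1]$ fixed in advance has expected regret at most $3\sqrt{NQ\ln Q}$ (Auer et al., 2002). We apply this after sampling a run for every arm and episode in advance. Here $Q=\tilde O(H/\delta)$.

It remains to approximate each $(\eta,w)$ by one arm, simultaneously in all episodes. First change the filter.

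- Under Assumption 2, round $\tau(w)$ to the nearest integer $\tau$. Theorem 3, with parameters $H+1$ and $2A+1$, shows that passing to $w^\tau$ costs $O(H^{1/2}T^{-1/4}+H^{3/2}T^{-1/2})$.
- Under Assumption 3, pass to SGD, which is $w^0$. Theorem 4 bounds the cost by $\tilde O(HT^{-1/4})$.

Next round $\eta$ to a listed $\eta'$ with $|\eta/\eta'-1|\le\delta$. Under Assumption 3, apply Lemma 7 with the same filter on both sides. Then $e_t=(\eta/\eta'-1)g_t$, so (6) bounds the change in cost by $C\delta\sqrt T$. Under Assumption 2, Lemma 10 transfers this bound with an additional $O(T^{-1/4})$.

If $\eta$ lies below the list, use the smallest listed value. Both runs then move by $O(1/N)$ in expectation.

The learning and rounding errors total $\tilde O(\sqrt{NH/\delta})+O(N\delta\sqrt T)$, in addition to the approximation term. Substituting $\delta$ completes the proof. ∎

*Proof of Theorem 3.* Lemma 10 replaces the oracle by one satisfying Assumption 3. As $T\eta^2\le c^2$, this changes each cost by $O(\sqrt\eta)$. Apply Lemma 9 to the new oracle. ∎

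*Proof of Theorem 4.* Apply Lemma 7 with SGD at step size $\eta$ as the second optimizer, and set $y=z'$. Then $\kappa=\eta\beta$ and $e_t=G_t(x_t)-G_t(z_t)$.

Write $e^m_t=\mathbb E[e_t\mid\mathcal F_{(t-m)_+}]$. Let $m_j=2^jH$, and let $j_*$ be the last index with $m_j\le1/\kappa$. Decompose

$$e=(e-e^{m_1})+\sum_{j=1}^{j_*-1}(e^{m_j}-e^{m_{j+1}})+e^{m_{j_*}}.$$

The first term is orthogonal at lags greater than $2H$. Its norm is at most $\|e\|_\star\le\beta\|x-z\|_\star$. By (2) and (4), it contributes at most $C_A\kappa H(B+\sigma\sqrt{\kappa T})$ to $\mathcal E$.

The $j$th difference is orthogonal at lags at least $m_{j+1}$, and its norm is at most $\|e^{m_j}\|_\star$. By (4) and Lemma 8, it contributes at most

$$C_A\kappa H\left[\sqrt{\kappa m_j}\Big(B+\frac{\sigma^2}\varsigma\sqrt{\log(1/\kappa)}\Big)+\frac{\sigma^2}\varsigma\sqrt{\kappa T}\right].$$

The last term obeys the same bound, since $\kappa m_{j_*}>1/2$. The numbers $\sqrt{\kappa m_j}$ have bounded sum, and $j_*\le\log_2(1/\kappa)$. Using (3) and $\sigma\ge\varsigma$, we get $\mathcal E\le\varsigma\varepsilon/(2A)$ for a suitable constant in $\varepsilon$.

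Finally, $\max_t\|x_t-z_t\|\le C_A\eta H\max_t\|g_t\|$, and

$$\big(\mathbb E\max_t\|g_t\|^2\big)^{1/2}\le\sqrt{2\beta M}+C_A\varsigma\sqrt{d+\log T}.$$

We have $\beta\le1/\eta$, $\varsigma^2d\le\sigma^2$ and $\log T\le\log(1/\kappa)+\kappa T$. Thus $\max_t\|x_t-z_t\|$ has $L^2$ norm at most $\varsigma\varepsilon/(2\beta)$. Lemma 7 gives both claims. ∎

*Proof of Corollary 5.* Let $H=1+\lceil3\ln T/(1-\mu)\rceil$. Obtain $w'$ by moving all weight at lags $h\ge H$ to lag $H-1$. The residual in Lemma 7 satisfies $\|e_t\|\le2\beta\mu^H\eta\sum_{s<t}\|g_s\|$, so $\mathcal E=O(\eta)$. Likewise, $\mathbb E\|x_T-(w'*z)_T\|=O(\eta)$. Apply (6), and then Theorem 4 to $w'$. If $\eta\beta H>c_A$, the claimed bound is trivial. ∎

*Proof of Theorem 6.* The run first passes through a change of speed, where the delay shifts its path sideways. It then meets a ridge, which amplifies the shift.

**The instance.** Use coordinates $(p,q)$, and put $a=(p+q)/\sqrt2$ and $r=(p-q)/\sqrt2$. Choose smooth functions with compactly supported derivatives as follows:

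- $S$ is nondecreasing, with $S'=2\sqrt2$ on $[-10,40]$.
- $0\le U'\le1$, with $U'=1$ on $[-1,1]$, $U'=0$ outside $[-2,2]$, and $U(2)=0$.
- $R$ is even and nonincreasing on $[0,\infty)$, with $R(r)=-r^2/2$ on $[-1,1]$.
- $0\le\chi'\le1/5$, with $\chi=0$ below $20$ and $\chi=1$ above $30$.

Up to an additive constant, let

$$f=-S(a)+(1-\chi(a))U(q)+\chi(a)R(r).$$

Take batch size one and the eight components $f\pm\sin p$, $f\pm\cos p$, $f\pm\sin q$, $f\pm\cos q$. The noise is bounded and has covariance $I/4$. Let $\ell$ be a smooth function of $r$ that equals $1$ for $r\le0$ and $0$ for $r\ge1/4$.

For $a\in[-10,20]$, the drift is $-\nabla f=(2,\nu(q))$, where $\nu=2-U'\in[1,2]$. Also $-\partial_af\ge1$ for $a\in[-10,40]$, and $-\partial_af\ge0$ for $a\ge40$. Everywhere,

$$-\partial_rf=(1-\chi)U'(q)/\sqrt2-\chi R'(r).\tag{7}$$

Set $\Theta(q)=\int_0^q1/\nu$ and $\theta=\Theta(2)-1\in[0,1]$. Then $\Theta(q)\le q/2+\theta$, with equality for $q\ge2$. Define

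$$m=\bar\eta\,\tau(w)\ln2/\sqrt2\asymp K\sqrt{\bar\eta},$$

and start at $(p,q)=(-2\theta-\sqrt2m,\,0)$. We analyze the filter and SGD together, writing $\eta$ for the step size in use. Subscripted coordinates refer to $z_t$. For both methods, $x_t$ is a convex combination of recent virtual iterates.

**A good event.** Let window $0$ consist of the first $\lceil50/\eta\rceil$ steps, and let each later window have $\lceil8/\eta\rceil$ steps. Put $\rho_k=\min(2^{k-3}m,1/2)$. Require that:

- $\|\eta\sum_t\xi_t(x_t)\|\le\rho_k/4$ on every subinterval of window $k$, for all $k\le T$;
- in window $0$, the partial sums of the $q$-coordinate of $\eta\xi_t(x_t)/\nu(q_t)$ stay within $m/64$ of zero.

By the maximal Azuma inequality, this event fails with probability at most $C\sum_{k\le T}e^{-\rho_k^2/(C\bar\eta)}$. That is below $0.1$ for large $K$ and then large $T$, uniformly in $\eta\le\bar\eta$. We work on this event.

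**The change of speed.** Up to step $n_0=\lceil3/\eta\rceil$, we have $a_t\in[-3,10]$ and $|p_t-p_0-2\eta t|\le m/32$. Taylor expansion at $q_t$ gives

$$\frac{\nu((w*q)_t)}{\nu(q_t)}=1+\sum_hw_h\big(\ln\nu(q_{t-h})-\ln\nu(q_t)\big)+O(\eta^2H^2).$$

Now sum the increments of $\Theta(q_t)$. The Taylor remainders total $O(\eta+\eta^2H^2)\le m/64$.

For SGD, this gives $|\Theta(q_t)-\eta t|\le m/32$, and hence $r_t\le-m/2$ for all $t\le n_0$.

For the filter, the logarithms telescope. If $n_0-H\le t\le n_0$, the preceding $H$ values of $q$ exceed $2$. Since $\nu(0)=1$,

$$|\Theta(q_t)-\eta t+\eta\tau(w)\ln2|\le m/32.$$

Hence $r_t\ge m/2$ at these times. For both methods, $a_{n_0}\ge4.5$.

**The ridge.** On the good event, $\|x_t-z_t\|\le1/2$. The drift of $a_t$ is therefore at least $1$ on $[-9,39]$ and nonnegative above $39$. It follows that $a_t$ stays above $4$, reaches $39$ in window $0$, and remains above $38$ afterwards. Thus $\chi=1$ at $x_t$ in all later windows.

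By (7), the drift of $r$ is nonnegative when $r>0$. It is nonpositive when $r<0$ and $a\ge4$, because then $q\ge2$. So from step $n_0$ to the end of window $0$, each run keeps its sign and has $|r_t|\ge m/4=\rho_1$.

Suppose the filter enters window $k\ge1$ with its last $H$ values of $r$ at least $\rho_k$. Then $r_t\ge3\rho_k/4$ throughout that window. In the first half, either $r_t$ exceeds $1$, or its drift is at least $3\rho_k/4$ for $3.5/\eta$ steps. In both cases it reaches $\min(3\rho_k,1)$. It therefore stays at least $\rho_{k+1}$ in the second half.

After $O(\log T)$ windows, $r_t\ge3/8$ for the rest of the run, so $\ell(x_T)=0$. The same induction applied to $-r$ keeps SGD at $r_t<0$ for all $t\le T$, so its loss is $1$.

With exact gradients, the good event is automatic. The only remaining condition is $O(\eta+\eta^2H^2)\le m/64$, which holds for a large constant $H$ and all large $T$. ∎

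## C. Supporting lemmas

### C.1. Estimates with a Gaussian component

**Lemma 8.** *In the setting of Theorem 4, for $2H\le m\le1/\kappa$,*

$$\|e^m\|_\star\le C_A\kappa H\Big(B+\frac{\sigma^2}\varsigma\sqrt{T/m+\log m}\Big).$$

*Proof.* We first show that earlier noise smooths $\nabla f$. Condition on $\mathcal F_a$, and fix $1\le n\le1/\kappa$ and a vector $v$. The path $z_{a+j}+jv/n$, $0\le j\le n$, is a run of the same optimizer with added controls of norm at most

$$\frac{\|v\|}{\eta n}+A\beta\|v\|\le\frac{(A+1)\|v\|}{\eta n}.$$

By (5), the conditional laws of $z_{a+n}$ and $z_{a+n}+v$ are within $C_A\|v\|/(\eta\varsigma\sqrt n)$ in total variation.

These laws have densities, and $\nabla^2f$ exists almost everywhere with norm at most $\beta$. Hence $F(v)=\mathbb E[\nabla f(z_{a+n}+v)\mid\mathcal F_a]$ has derivative $\mathbb E[\nabla^2f(z_{a+n}+v)\mid\mathcal F_a]$. This derivative is $C_A\beta/(\eta\varsigma\sqrt n)$-Lipschitz. If a random vector $v$ is conditionally centered and conditionally independent of $z_{a+n}$, Taylor's theorem for $F$ gives

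$$\big\|\mathbb E[\nabla f(z_{a+n}+v)-\nabla f(z_{a+n})\mid\mathcal F_a]\big\|\le\frac{C_A\beta}{\eta\varsigma\sqrt n}\,\mathbb E[\|v\|^2\mid\mathcal F_a].\tag{8}$$

Now fix $t\ge2H$. Put $a=(t-m)_+$ and $n=t-H-a\ge\min(t,m)/2$. We have $e_t^m=\mathbb E[\nabla f(x_t)-\nabla f(z_t)\mid\mathcal F_a]$. In the representations (1) of $x_t$ and $z_t$, split

$$g_s=\xi_s(z_a)+\nabla f(x_s)+[\xi_s(x_s)-\xi_s(z_a)],\qquad t-H\le s<t.$$

If we keep only the first part, both points have the form $z_{t-H}+v$ required in (8), with $\mathbb E[\|v\|^2\mid\mathcal F_a]\le A^2\eta^2H\sigma^2$. The resulting contribution to $e_t^m$ has norm at most $C_A\kappa H\sigma^2/(\varsigma\sqrt{\min(t,m)})$. Squaring and summing over $t$ gives the second term of the lemma.

We restore the other two parts using the Lipschitz property of $\nabla f$. The second part contributes at most $C_A\kappa HB$ in the $\star$-norm.

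The third part consists of martingale differences with second moments at most $\beta^2\mathbb E\|x_s-z_a\|^2$. Each $x_s-z_a$ is $\eta$ times a combination of $g_{t-m},\dots,g_{t-1}$ with bounded coefficients. By (2) and $\kappa m\le1$, this part contributes at most

$$C_A\kappa^2\sqrt H\,(mB+\sigma\sqrt{mT})\le C_A\kappa\sqrt H\,(B+\sigma\sqrt{T/m}).$$

For the remaining times $t<2H$, the bound $\|e_t\|\le\beta\|x_t-z_t\|$ gives a contribution of at most $C_A\kappa H(B+\sigma)$. ∎

**Lemma 9.** *Under Assumptions 1 and 3, suppose that $\nabla^2f$ is Lipschitz, $\eta\beta H\le c_A$ and $T\eta^2\le c^2$. Then the bound of Theorem 3 holds, with $C$ also depending on the Lipschitz constant of $\nabla^2f$.*

*Proof.* Write $\Delta=|\tau(w)-\tau(w')|$. By (2) and (3), for all $k\le H$,

$$B+\|\nabla f(z)\|_\star\le C\eta^{-1/2},\qquad\|z_{\cdot-k}-z\|_\star\le C\sqrt H.\tag{9}$$

Apply Lemma 7 with $\eta'=\eta$, so that $e_t=G_t((w*z)_t)-G_t((w'*z)_t)$. By (4) and (9), the martingale difference $e_t-\mathbb E[e_t\mid\mathcal F_t]$ contributes at most $C\sqrt{\eta H}$ to $\mathcal E$.

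Taylor expansion at $z_t$ gives

$$\mathbb E[e_t\mid\mathcal F_t]=\sum_h(w_h-w'_h)\nabla f(z_{t-h})+R_t,\qquad\|R_t\|\le C\sum_h(|w_h|+|w'_h|)\|z_{t-h}-z_t\|^2.$$

Split $z_{t-h}-z_t$ into drift and noise. Since gradients are bounded, the squared drift is at most $C\eta^2H\sum_{k\le\min(H,t)}\|\nabla f(x_{t-k})\|$. By Burkholder's inequality, the noise has fourth moment at most $C\eta^4H^2$. Therefore

$$\|R\|_\star\le C\eta^2(H^2B+H\sqrt T)\le C\eta H^{3/2}.$$

The remaining sum equals $Y_t-Y_{t-1}$, where

$$Y_t=\sum_{k<H}\gamma_k\nabla f(z_{t-k}),\qquad\gamma_k=\sum_{h\le k}(w_h-w'_h).$$

Here $|\gamma_k|\le2A$ and $|\sum_k\gamma_k|=\Delta$. Subtracting $\nabla f(z_t)$ inside the sum and using (9) yields

$$\|Y\|_\star\le C(\Delta\eta^{-1/2}+H^{3/2}),\qquad\|Y_{-1}\|\le C\Delta.$$

By (4), we conclude that $\mathcal E\le C(\Delta\sqrt\eta+\sqrt{\eta H}+\eta H^{3/2})$. Finally, $\mathbb E\|x_T-(w'*z)_T\|\le C\eta H$, so (6) proves the lemma. ∎

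### C.2. Ordinary minibatch noise

A standard replacement argument matching three moments loses $O(\eta^2)$ per step, which is too much over $\eta^{-2}$ steps. We improve it by weighting each error with a conditional standard deviation. The corresponding variances nearly telescope.

**Lemma 10.** *Under Assumptions 1 and 2, there is an unbiased oracle $G'$ satisfying Assumption 3, possibly with a larger $\beta$, with the following property. For every optimizer with $\eta H\le1$, its costs under $G$ and $G'$ differ by at most*

$$C\big(\sqrt{T\eta^3}+T\eta^{5/2}\big).$$

*Proof.* Let $\Sigma(x)$ be the covariance of $G(x)$, and set $\varsigma^2=\lambda/4$. Independently draw a uniform sign vector $\epsilon$, a standard Gaussian $\zeta$, and a scalar $\vartheta$ equal to $2$ with probability $1/8$ and to $0$ otherwise. Define $G'=\Phi+\varsigma\zeta$, where

$$\Phi(x)=\nabla f(x)+\vartheta\,\xi(x)+\big(\Sigma(x)/2-\varsigma^2I\big)^{1/2}\epsilon.$$

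The field $\Phi$ and its first four derivatives are uniformly bounded. Since $\mathbb E\vartheta^2=1/2$ and $\mathbb E\vartheta^3=1$, the vectors $G(x)$ and $G'(x)$ have the same moments through order three.

The state $s_t=(z_{t-H+1},\dots,z_t)$ is Markov under either oracle. Give it the maximum of its block norms. Put $L=\lceil1/\eta\rceil$ and $n=L+H\le2L$. Let $\mathsf P$ and $\mathsf P'$ be the $n$-step transition operators for $G$ and $G'$.

**Step 1: short runs.** Fix the randomness of $G'$. The map from a state to the state at most $n$ steps later has derivatives of orders one through four bounded by $C$. To see this, differentiate $z_{t+1}=z_t-\eta G'_t((w*z)_t)$. In one step, the largest derivative of a given order grows by a factor at most $1+C\eta$, plus $C\eta$ times a polynomial in the lower-order derivatives. Since $n\eta\le4$, induction on the order proves the claim.

**Step 2: smoothing.** For bounded measurable $\phi$ and $1\le k\le4$, we claim that

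$$\|\nabla^k\mathsf P'\phi\|\le CL^{k/2}\sqrt{\mathsf P'\phi^2-(\mathsf P'\phi)^2}\qquad\text{pointwise}.\tag{10}$$

Perturb the initial state by $v=(v_{-H+1},\dots,v_0)$, and extend it by $v_j=(1-j/L)_+v_0$ for $j\ge1$. Translating the path by $(v_j)$ leaves $s_n$ unchanged. Conditioning on the fields and changing variables in the Gaussian path density gives

$$\mathsf P'\phi(s+v)=\mathbb E_s[\phi(s_n)\Lambda_v],\qquad\log\Lambda_v=-\sum_{j<n}\Big(\langle\zeta_j,m_j(v)\rangle+\tfrac12\|m_j(v)\|^2\Big),$$

where

$$\varsigma m_j(v)=(v_j-v_{j+1})/\eta+\Phi_j(x_j)-\Phi_j(x_j+(w*v)_j).$$

The function $m_j$ vanishes at zero, has four uniformly bounded derivatives, and does not depend on $\zeta_j$. These bounds also justify differentiation under the expectation.

Differentiate at $v=0$ in a unit direction. The first derivative of $\log\Lambda_v$ is a martingale sum, of size $O(\sqrt L)$ in every fixed moment norm. The derivatives of orders two through four have size $O(L)$. By the chain rule and Hölder's inequality, the $k$th derivative of $\Lambda_v$ has root mean square $O(L^{k/2})$. It has mean zero, because $\mathbb E\Lambda_v=1$. Centering $\phi$ and applying Cauchy–Schwarz proves (10).

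**Step 3: the variance budget.** Let $V_t(s)\in[0,1]$ be the expected final loss when the run continues from state $s$ at time $t$ using $G'$. For $t\le T-n$, set

$$W_t=\mathsf P'V_{t+n}^2-V_t^2\in[0,1].$$

By Steps 1 and 2, for $1\le k\le4$,

$$\|\nabla^kV_t\|\le CL^{k/2}\sqrt{W_t}\quad(t\le T-n),\qquad\|\nabla^kV_t\|\le C\quad(t>T-n).\tag{11}$$

By (10) and (11), $\|\nabla^2W_t\|\le CL$. Since $W_t\ge0$ everywhere, this implies $\|\nabla W_t\|^2\le CLW_t$. Thus $\sqrt{W_t}$ is $C\sqrt L$-Lipschitz.

Because three moments match, replacing the oracle for one step changes the expectation of a function $\psi$ of the next state by at most $C\eta^4\sup\|\nabla^4\psi\|$. By (11) and Step 1, the expectation of $V_{t+n}^2$ after at most $n$ steps of $G'$ has fourth derivative at most $CL^2$. Replacing $n$ steps one at a time therefore gives

$$|(\mathsf P-\mathsf P')V_{t+n}^2|\le Cn\eta^4L^2\le C\eta.$$

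From now on, let $s_t$ be the run under the original oracle $G$. Telescoping gives

$$\sum_{t=1}^{T-n}\mathbb EW_t(s_t)\le\sum_{t=1}^{T-n}\big(\mathbb EV_{t+n}^2(s_{t+n})-\mathbb EV_t^2(s_t)\big)+CT\eta\le n+CT\eta.\tag{12}$$

**Step 4: replacement.** The difference of the two costs is

$$\sum_{t=1}^T\big(\mathbb EV_t(s_t)-\mathbb EV_{t-1}(s_{t-1})\big).$$

Its $t$th term compares one step of $G$ with one step of $G'$, tested against $V_t$. Expand $V_t$ to third order at their common conditional mean. The polynomial terms cancel.

For $t\le T-n$, bound the remainders using (11) and the Lipschitz property of $\sqrt{W_t}$. Both noises have bounded fifth moments, so the $t$th term has absolute value at most

$$C\eta^4L^2\big(\mathbb E\sqrt{W_t(s_t)}+\eta\sqrt L\big).$$

Each of the remaining terms, of which there are at most $n$, is at most $C\eta^4$. By Cauchy–Schwarz and (12), the total is at most

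$$C\eta^2\big(\sqrt{T(n+T\eta)}+T\sqrt\eta\big)+Cn\eta^4\le C\big(\sqrt{T\eta^3}+T\eta^{5/2}\big).\qquad∎$$

## D. Future work

**Longer memory.** Theorem 6 shows that $T^{1/4}$ is the threshold for reduction to SGD. We do not show that $T^{1/3}$ is the limit of efficient learning. Matching further statistics of the filter may extend the range.

**Degenerate noise and adaptivity.** Overparameterized networks have singular gradient covariance. Theorem 4 applies after adding Gaussian noise, but it then concerns the perturbed runs. It remains open whether noise in the unstable directions alone suffices, and whether a similar reduction holds for adaptive preconditioners.
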